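# Decentralized Multi-Step Compositional Optimization with Optimal Level-Independent Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step model-agnostic meta-learning is a multi-level compositional problem in which one gradient step, of size $\Theta(1/K)$, is repeated $K$ times. Algorithms with level-independent convergence rates still evaluate all $K$ levels in every iteration. We determine how many level evaluations are needed uniformly in $K$, for exact oracles on any fixed network of at least two devices. If the inner loss has $3+\nu$ bounded derivatives, $0\le\nu\le1$, finding an $\epsilon$-stationary point takes $\Theta(\epsilon^{-\max\{2,(7+2\nu)/(3+2\nu)\}})$ evaluations, with a gap of $\log^2(1/\epsilon)$ only at $\nu=1/2$. For a Lipschitz Hessian, the answer is $\Theta(\epsilon^{-7/3})$. Above the sharp threshold of $7/2$ derivatives, depth is free: arbitrarily many inner steps cost no more, up to a constant, than none. We also determine the exponent for deterministic algorithms, and find that randomization is worth exactly half a derivative.

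## 1 Introduction

Model-agnostic meta-learning (MAML) (Finn et al., 2017) seeks an initialization that performs well after $K$ gradient steps on a task. When $N$ networked devices hold one task each, the problem is

$$
\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{n=1}^NF_n(x),\qquad F_n=h_n\circ\underbrace{f_n\circ\cdots\circ f_n}_{K\text{ times}},\qquad f_n(u)=u+\frac1K\phi_n(u). \tag{1}
$$

Here $h_n$ is the query loss and $\phi_n$ is a negative multiple of the gradient of the support loss. The scaling $1/K$ is the one under which Ji et al. (2022) prove convergence of multi-step MAML.

Gao (2024) introduced decentralized algorithms for multi-level compositions and tested them on multi-step MAML with increasing $K$. Their rates are *level-independent* in the sense that $K$ does not enter the exponent of $\epsilon$. Their cost still grows with $K$, because every iteration passes through every level. However, Eq. (1) has a property that general multi-level theory does not use: its inner levels are all the same map. This suggests a stricter question. *How many level evaluations suffice for all $K$ at once, and can depth be free altogether?*

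We answer this question for exact oracles.

1. We give a decentralized algorithm that stores its forward and backward trajectories and corrects them on a dyadic schedule. Its oracle calls, stored vectors and communication rounds are bounded independently of $K$. It makes $O(\epsilon^{-7/3})$ calls under the usual smoothness assumptions. If $\phi_n$ has more than $5/2$ derivatives, it makes $O(1)$ calls per iteration on average and $O(\epsilon^{-2})$ in total.
2. We prove matching lower bounds for all randomized algorithms. They hold for MAML with only two distinct tasks, even if the oracle returns derivatives of every order.
3. We obtain the corresponding results for deterministic algorithms, whose complexity under the usual assumptions is $\Theta(\epsilon^{-3})$.

## 2 Related Work

### 2.1 Multi-Level Compositional Optimization

The first multi-level rates had exponents that grow with $K$ (Yang et al., 2019). Level-independent exponents were developed by Zhang and Xiao (2021), Balasubramanian et al. (2022), Jiang et al. (2022, 2026) and, over networks, Gao (2024). These works allow noisy and unrelated levels, and they evaluate each level in each iteration. With exact oracles, the natural baseline for Eq. (1) is gradient descent with backpropagation, at cost $O(K\epsilon^{-2})$.

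### 2.2 Differentiating Through Many Steps

The complexity bounds of Ji et al. (2022) for MAML are linear in $K$. Cheaper meta-gradients have been built from truncated expansions (Zhang et al., 2026), randomized telescoping (Beatson and Adams, 2019) and continuous-time models (Deleu et al., 2022).

For solving a *single* initial value problem, randomization is known to gain half an order (Heinrich and Milla, 2008; Daun, 2011). Running such a solver from scratch in each iteration gives $O(\epsilon^{-8/3})$ for Eq. (1) under the usual assumptions. That approach does not reach $O(\epsilon^{-2})$ at any finite smoothness. We know of no earlier work that determines the complexity of the optimization problem itself.

### 2.3 Variance Reduction and Lower Bounds

We use several existing ideas. Recursive difference estimators are due to Nguyen et al. (2017) and Fang et al. (2018), who also use normalized steps. Nested and binary-tree schedules appear in Zhou et al. (2018) and Asi et al. (2021). Antithetic stratified quadrature is due to Haber (1967). Integrating a correction to a stored trajectory is familiar from deferred correction (Dutt et al., 2000). Communication uses gradient tracking (Di Lorenzo and Scutari, 2016) and Chebyshev acceleration (Scaman et al., 2017).

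Our lower bound builds on the chain of Carmon et al. (2020) and the smooth gates of Arjevani et al. (2023). Spreading each hidden direction weakly over all components of a sum is the idea of Peng et al. (2026). They use it to show that a sum of $K$ unrelated smooth terms requires $\Omega(\sqrt K\epsilon^{-2})$ evaluations. We need a version whose components are uniformly bounded together with four derivatives, and we prove it in full.

## 3 Decentralized Multi-Step Compositional Optimization

The devices communicate through a mixing matrix $W$ supported on the network.

**Assumption 1.** $W$ is symmetric and doubly stochastic, and $\lambda=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$.

Let $Q=\mathsf T_R(W/\lambda)/\mathsf T_R(1/\lambda)$, where $\mathsf T_R$ is the Chebyshev polynomial of degree $R$. If $\lambda=0$, let $Q=W$. Then $Q$ is symmetric, $Q\mathbf 1=\mathbf 1$, and $\|Q-\frac1N\mathbf 1\mathbf 1^\top\|\le2(1+\sqrt{1-\lambda})^{-R}$. Some $R=O(\log(2N)/\sqrt{1-\lambda})$ makes this at most $1/(2\sqrt N)$, so that

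$$
\sum_{n'}|Q_{nn'}-1/N|\le 1/2\quad\text{for every }n. \tag{2}
$$

Multiplying by $Q$ takes $R$ communication rounds.

Let $J_n$ be the Jacobian of $\phi_n$. One *oracle call* on device $n$ takes vectors $(u,p)$ and returns $\phi_n(u)$, $J_n(u)^\top p$ and $\nabla h_n(u)$. Writing $\hat k=K-1-k$, the chain rule gives $\nabla F_n(x)=p_K$, where

$$
\begin{aligned}
u_0&=x, & u_{k+1}&=u_k+\tfrac1K\phi_n(u_k),\\
p_0&=\nabla h_n(u_K), & p_{k+1}&=p_k+\tfrac1KJ_n(u_{\hat k})^\top p_k .
\end{aligned} \tag{3}
$$

### 3.1 Sweeping the Levels in Blocks

**Challenges.** One could replace Eq. (3) by a short surrogate and estimate $\nabla F_n(x')-\nabla F_n(x)$ by a difference of surrogate gradients. But a coarse surrogate evaluates $J_n$ and $\nabla h_n$ at displaced points. Since these maps may be only Lipschitz, their differences at displaced points can have constant relative error. We therefore keep accurate trajectories and compute only their *changes* coarsely.

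Algorithm 1 approximates any recursion $D_{k+1}=D_k+\frac1K\Theta_k(D_k)$ with three evaluations per block of levels.

> **Algorithm 1** $\operatorname{Sweep}(a,(\Theta_k)_{k<K},b)$
>
> 1. Split $\{0,\dots,K-1\}$ into $\min\{b,K\}$ intervals, called blocks, whose sizes differ by at most one. Set $D_0=a$.
> 2. For each block $\{i,\dots,i'-1\}$, from left to right:
>    - Define $D_k=D_i+\frac{k-i}K\Theta_i(D_i)$ for $i<k<i'$.
>    - Choose $l$ in the block and let $l^*=i+i'-1-l$.
>    - Set $D_{i'}=D_i+\frac{i'-i}{2K}\big[\Theta_l(D_l)+\Theta_{l^*}(D_{l^*})\big]$.
> 3. Return the path $(D_0,\dots,D_K)$, stored as two vectors per block and its endpoint.

The *randomized variant* draws each $l$ uniformly and independently. The *deterministic variant* takes $l=i$.

### 3.2 Decentralized Descent with Dyadic Trajectory Corrections

Algorithm 2 maintains approximations $U^t$ and $P^t$ of the two paths in Eq. (3). We omit their device index.

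> **Algorithm 2**
>
> **Input:** $\delta>0$, integers $m\ge0$ and $1\le b_0\le\dots\le b_m$. Set $x_{n,0}=x_0$ and $y_{n,-1}=g_{n,-1}=0$.
>
> For $t=0,\dots,T-1$, each device $n$ does the following.
>
> 1. If $2^m$ divides $t$, **refresh**:
> $$\begin{aligned}U^t&=\operatorname{Sweep}\big(x_{n,t},\ D\mapsto\phi_n(D),\ b_m\big),\\ P^t&=\operatorname{Sweep}\big(\nabla h_n(U^t_K),\ D\mapsto J_n(U^t_{\hat k})^\top D,\ b_m\big).\end{aligned}$$
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and **correct** the paths of the parent $t'=t-2^j$:
> $$\begin{aligned}U^t&=U^{t'}+\operatorname{Sweep}\big(x_{n,t}-x_{n,t'},\ D\mapsto\phi_n(U^{t'}_k+D)-\phi_n(U^{t'}_k),\ b_j\big),\\ P^t&=P^{t'}+\operatorname{Sweep}\big(\nabla h_n(U^t_K)-P^{t'}_0,\ D\mapsto J_n(U^t_{\hat k})^\top(P^{t'}_k+D)-J_n(U^{t'}_{\hat k})^\top P^{t'}_k,\ b_j\big).\end{aligned}$$
> 3. Set $g_{n,t}=P^t_K$ and $y_{n,t}=\sum_{n'}Q_{nn'}y_{n',t-1}+g_{n,t}-g_{n,t-1}$.
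> 4. Set $x_{n,t+1}=\sum_{n'}Q_{nn'}x_{n',t}-\frac\delta7\,y_{n,t}/\|y_{n,t}\|$, with $0/0=0$.

**Novelty.** The schedule ties the resolution in depth to the distance traveled by the parameter. Short moves receive coarse corrections, while long moves receive fine ones and occur rarely. Each stored path is a sum of at most $m+1$ piecewise affine paths, one for $t$ and one for each of its ancestors. A device thus stores $O(\sum_jb_j)$ vectors and performs $O(m+1)$ local vector operations per oracle call. No array of length $K$ is needed.

## 4 Convergence Analysis

Norms of matrices and higher derivatives are operator norms. Fix $L\ge1$ and $\nu\in[0,1]$.

**Assumption 2.** The maps $\phi_n$, $J_n$ and $\nabla h_n$ are bounded by $L$ and are $L$-Lipschitz. Moreover, $F(x_0)-\inf F\le L$.

**Assumption 3.** If $\nu>0$, then $J_n$ is differentiable and $\|\nabla J_n(u)-\nabla J_n(u')\|\le L\|u-u'\|^\nu$. If $\nu=0$, nothing more is assumed.

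An output $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Define

$$
\kappa=\begin{cases}\nu+\frac12&\text{for randomized algorithms,}\\ \nu&\text{for deterministic algorithms,}\end{cases}\qquad\qquad \alpha(\kappa)=\max\Big\{2,\ \frac{3+\kappa}{1+\kappa}\Big\}.
$$

A bar denotes an average over devices.

**Theorem 1.** *Under Assumptions 1–3, if $2^m\delta\le1$ and $T\ge2^m$, each variant of Algorithm 2 satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|\le C\Big(\frac1{\delta T}+\delta+\mathcal E\Big),\qquad \mathcal E=b_m^{-1-\min\{\kappa,1\}}+\delta\sum_{j<m}2^jb_j^{-\kappa},
$$

*where $C$ depends only on $L$. Each device makes at most $26T\sum_{j\le m}2^{-j}b_j$ oracle calls.*

**Corollary 1.** *Let $\epsilon\le1/2$. Set $\delta=c\epsilon$ for a small constant $c=c(L,\kappa)$, $T=\lceil\delta^{-2}\rceil$ and $\beta=2/(1+\kappa)$. Choose the schedule as follows.*

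- *If $\kappa<1$, take $B=\delta^{-1/(1+\kappa)}$, $m=\lfloor\kappa\log_2B\rfloor$ and $b_j=\lceil2^{-\beta(m-j)}B\rceil$.*
- *If $\kappa=1$, take $m=\lfloor\log_2(1/\delta)\rfloor$ and $b_j=(m+1)2^j$.*
- *If $\kappa>1$, take $m=\lfloor\log_2(1/\delta)\rfloor$ and $b_j=\lceil2^{\beta j}\rceil$.*

*Then, for every $K$, Algorithm 2 finds an $\epsilon$-stationary point with $O(\epsilon^{-\alpha(\kappa)})$ calls per device, multiplied by $\log^2(1/\epsilon)$ if $\kappa=1$. It uses $O(\epsilon^{-2}\log(2N)/\sqrt{1-\lambda})$ communication rounds.*

**Remark 1.** The constants depend only on $L$ and $\kappa$, and not on $K$, $d$, $N$ or $\lambda$. They grow rapidly with $L$, and we have not optimized them.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\nu\in[0,1]$, $\epsilon\le\epsilon_0$, $N\ge2$ and $K\ge\epsilon^{-1/(1+\kappa)}$. In sufficiently high dimension, every randomized (respectively, deterministic) algorithm making at most $c\,\epsilon^{-\alpha(\kappa)}$ calls in total fails to find an $\epsilon$-stationary point of some instance satisfying Assumptions 2 and 3 with $L=1$. In this instance every $\phi_n$ is a gradient field. The conclusion holds even if communication is free and a call returns the values and all derivatives of $\phi_n$ and $h_n$ at the queried point.*

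**Remark 2.** For each fixed $N\ge2$ and $\kappa\ne1$, the complexity uniformly in $K$ is therefore $\Theta(\epsilon^{-\alpha(\kappa)})$. Corollary 1 counts calls per device and Theorem 2 counts them in total, so we do not determine the dependence on $N$.

**Discussions.** A correction with $b$ blocks, after a move of length $r$, has error $O(rb^{-\kappa})$. Steps have length about $\epsilon$, so resolution $b$ is needed only once every $b^\kappa$ iterations. Its average cost is $b^{1-\kappa}$. If $\kappa>1$, these costs are summable over dyadic resolutions. If $\kappa<1$, the finest resolution $b\approx\epsilon^{-1/(1+\kappa)}$ dominates.

The lower bound shows that this finest resolution is necessary. We let the inner trajectory cross $M\approx\epsilon^{-1/(1+\kappa)}$ thin slabs, each carrying a small perturbation of the inner loss. Finding the next descent direction requires visiting a constant fraction of the slabs. That direction lowers $F$ by only about $\epsilon/M$. The total cost is thus about $M^2/\epsilon$.

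## 5 Application to Multi-Step MAML

Let $\phi_n=-\tau\nabla\mathcal L_n$, where $\mathcal L_n$ is the loss on a fixed support set and $\tau/K$ is the inner learning rate, with $\tau$ constant. A call consists of a support gradient, a support Hessian-vector product and a query gradient. Assumption 2 requires a Lipschitz Hessian, and Assumption 3 requires a $\nu$-Hölder third derivative. Since the hard instances are gradient fields, both bounds apply. The optimal exponents of $1/\epsilon$ are as follows, where a star marks the $\log^2(1/\epsilon)$ gap.

| Smoothness of $\mathcal L_n$ | Randomized | Deterministic |
|---|---|---|
| Lipschitz Hessian ($\nu=0$) | $7/3$ | $3$ |
| $0<\nu<1/2$ | $(7+2\nu)/(3+2\nu)$ | $(3+\nu)/(1+\nu)$ |
| $\nu=1/2$ | $2^*$ | $7/3$ |
| $1/2<\nu<1$ | $2$ | $(3+\nu)/(1+\nu)$ |
| Lipschitz third derivative ($\nu=1$) | $2$ | $2^*$ |

These are worst-case guarantees. We report no experiments.

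## 6 Conclusion

When one level is repeated, the entire cost of decentralized compositional optimization can be made independent of the number of levels. We found the optimal exponent of that cost, and showed that depth becomes free once the inner loss has more than $7/2$ derivatives. The logarithms at the threshold and the optimal dependence on $N$ remain open. Noisy oracles are outside the scope of our theorems.

## A Appendix

### A.1 Terminologies

In Section A.2, $C$ and $\lesssim$ involve constants depending only on $L$, and Lemmas 1–4 omit the device index. For a random path $V=(V_0,\dots,V_K)$, put

$$
[V]=\max_k\big(\mathbb E\|V_k\|^2\big)^{1/2}.
$$

Call $V$ *$(c,b)$-regular* if every realization satisfies $\|V_k-V_l\|\le c(|k-l|/K+1/b)$ for all $k,l$.

The *defects* of paths $U,P$ with respect to Eq. (3) are

$$
e^U_k=U_k-U_0-\frac1K\sum_{l<k}\phi(U_l),\qquad e^P_k=P_k-P_0-\frac1K\sum_{l<k}J(U_{\hat l})^\top P_l .
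$$

For the output $D$ of a sweep, put $\theta_k=\Theta_k(D_k)$. Its defect is $e_k=D_k-D_0-\frac1K\sum_{l<k}\theta_l$.

Every block $I$ has $|I|-1\le K/b$. If $b<K$, then $|I|\le2K/b$. If $b\ge K$, all blocks are singletons and $e=0$.

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $u,p$ solve Eq. (3), and let $U,P$ be paths with $P_0=\nabla h(U_K)$. Then*

$$
[U-u]\lesssim(\mathbb E\|U_0-x\|^2)^{1/2}+[e^U],\qquad [P-p]\lesssim[U-u]+[e^P].
$$

*In particular, $\nabla F_n$ is bounded by $C$ and is $C$-Lipschitz.*

*Proof.* Eq. (3) gives $\|p_k\|\le Le^L$. Subtracting the recursions yields

$$
\begin{aligned}
\|U_k-u_k\|&\le\|U_0-x\|+\|e^U_k\|+\frac LK\sum_{l<k}\|U_l-u_l\|,\\
\|P_k-p_k\|&\le L\|U_K-u_K\|+\|e^P_k\|+\frac LK\sum_{l<k}\big(\|P_l-p_l\|+Le^L\|U_{\hat l}-u_{\hat l}\|\big).
\end{aligned}
$$

Apply Minkowski's inequality and then the discrete Gronwall inequality. For the Lipschitz claim, let $U,P$ be the exact paths from another starting point. ∎

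The lemma also applies to any single realization of the paths.

**Lemma 2.** *If $\|\Theta_k(D)\|\le L(\|D\|+c)$ for all $k$ and $D$, the output of $\operatorname{Sweep}(a,\Theta,b)$ is bounded by $C(\|a\|+c)$ and is $(C(\|a\|+c),b)$-regular.*

*Proof.* Consider a block $I=\{i,\dots,i'-1\}$ and let $\tau_I=|I|/K$. For $k\in I$ we have $\|D_k-D_i\|\le L\tau_I(\|D_i\|+c)$, and hence $\|\theta_k\|\le L(1+L)(\|D_i\|+c)$. Therefore

$$
\|D_k-D_i\|\le C\tau_I(\|D_i\|+c)\qquad(i\le k\le i').
$$

The size bound follows from $\prod_I(1+C\tau_I)\le e^C$. For regularity, sum the displayed bound over the blocks meeting $\{l,\dots,k-1\}$. Their weights $\tau_I$ total at most $(k-l)/K+4/b$. ∎

**Lemma 3.** *Let $A_1,A_2$ be constants. Suppose that, in every realization and on every block, $\|\theta_k-\theta_i\|\le A_1$, where $i$ is the first index of the block, and $\theta_k$ is within $A_2$ of an affine function of $k$. Then*

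$$
\max_k\|e_k\|\le A_1/b+2A_2\ \text{ always},\qquad [e]\le A_1/b+3A_2b^{\nu-\kappa}.
$$

*Proof.* Assume $b<K$. Inside a block,

$$
e_k-e_i=\frac1K\sum_{l=i}^{k-1}(\theta_i-\theta_l),
$$

which has norm at most $A_1/b$. Across a block,

$$
e_{i'}-e_i=\tau_I\Big(\frac{\theta_l+\theta_{l^*}}2-\frac1{|I|}\sum_{k\in I}\theta_k\Big).
$$

This expression vanishes on affine functions, so its norm is at most $2A_2\tau_I$. Summing proves the first claim, and the second for the deterministic variant.

In the randomized variant, the values $(\theta_k)_{k\in I}$ are determined before $l$ is drawn, and both $l$ and $l^*$ are uniform on $I$. The increments across blocks are therefore martingale differences. Their second moments total at most $4A_2^2\sum_I\tau_I^2\le8A_2^2/b$. ∎

**Lemma 4.** *If $\|x_t-x_{t-1}\|\le\delta$ always holds and $2^m\delta\le1$, then $\mathbb E\|g_t-\nabla F_n(x_t)\|\lesssim\mathcal E$.*

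*Proof.* Following parents from $t$ gives a chain $t_0<\dots<t_r=t$. Here $t_0$ is a refresh and $t_s-t_{s-1}=2^{j_s}$, with $m>j_1>\dots>j_r$. Put $d_s=2^{j_s}\delta$. Then $\|x_{t_s}-x_{t_{s-1}}\|\le d_s$ and $\sum_sd_s\le1$. By construction, $U^t_0=x_t$ and $P^t_0=\nabla h(U^t_K)$ at all times.

*Step 1: bounds valid in every realization.* Apply Lemma 2 to $U^{t_0}-x_{t_0}$ with $a=0$, $c=1$, and to $P^{t_0}$ with $\|a\|\le L$, $c=0$. Both paths are $(C,b_m)$-regular, and $P^{t_0}$ is bounded by $C$.

The forward correction at $t_s$ has $\|a\|\le d_s$ and $c=0$, so it is bounded by $Cd_s$. Let $\Pi_s=1+\max_k\|P^{t_s}_k\|$. The backward correction then satisfies Lemma 2 with $\|a\|+c\lesssim d_s\Pi_{s-1}$. Thus $\Pi_s\le(1+Cd_s)\Pi_{s-1}$, which gives $\Pi_s\lesssim1$.

Consequently, both corrections at $t_s$ are bounded by $Cd_s$ and are $(Cd_s,b_{j_s})$-regular. Earlier members of the chain use at least $b_{j_s}$ blocks as their parameter, so the parent paths are $(C,b_{j_s})$-regular.

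*Step 2: smoothness of the fields.* In the forward direction, write $Z_k=U_k$ and $\Gamma(Z_k)=\phi(U_k)$. In the backward direction, write $Z_k=(P_k,U_{\hat k})$ and $\Gamma(Z_k)=J(U_{\hat k})^\top P_k$. For bounded $P$, the map $\Gamma$ is $C$-Lipschitz, and its derivative is $\nu$-Hölder with constant $C$ if $\nu>0$. This has two consequences.

(i) Along an affine path of length $O(1/b)$, the map $\Gamma$ is within $O(b^{-1-\nu})$ of an affine function.

(ii) For bounded increments $Y,\tilde Y$,

$$
\|\Gamma(Z+Y)-\Gamma(Z)-\Gamma(\tilde Z+\tilde Y)+\Gamma(\tilde Z)\|\lesssim\|Y-\tilde Y\|+\|Z-\tilde Z\|^\nu\|\tilde Y\|.
$$

For $\nu=0$, both follow from the Lipschitz property. For $\nu>0$, (i) is Taylor's theorem. For (ii), replace $Y$ by $\tilde Y$ at cost $C\|Y-\tilde Y\|$, and integrate the derivative along the two parallel segments.

*Step 3: the refresh.* Let $b=b_m$. In both sweeps, regularity gives $A_1\lesssim1/b$. The forward path is affine on each block, so (i) gives $A_2\lesssim b^{-1-\nu}$.

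By the first claim of Lemma 3 and by Lemma 1, $U^{t_0}$ is always within $O(b^{-1-\nu})$ of the exact path $u$ from $x_{t_0}$. On any index interval of length at most $K/b$, this exact path is within $L^2/b^2$ of an affine path of slope at most $L/K$. Hence, on each backward block, $(P_k,U_{\hat k})$ is within $O(b^{-1-\nu})$ of an affine path of length $O(1/b)$. So $A_2\lesssim b^{-1-\nu}$ holds in the backward sweep too.

By Lemma 3, both refresh defects satisfy $[e]\lesssim b_m^{-2}+b_m^{-1-\kappa}$.

*Step 4: the corrections.* Let $b=b_{j_s}$, let $Z$ be the parent path, and let $Z+Y$ be the new path. Then $\theta_k=\Gamma(Z_k+Y_k)-\Gamma(Z_k)$. Within a block, Step 1 gives

$$
\|Z_k-Z_i\|\lesssim1/b,\qquad\|Y_k-Y_i\|\lesssim d_s/b,\qquad\|Y_i\|\lesssim d_s.
$$

By (ii), Lemma 3 applies with $A_1=A_2=Cd_sb^{-\nu}$. The defect of either sweep thus satisfies $[e]\lesssim d_sb^{-\kappa}$.

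The formula for $\theta_k$ also shows that the defect of a corrected path equals the defect of its parent plus the defect of the sweep. Summing along the chain gives $[e^{U^t}]+[e^{P^t}]\lesssim\mathcal E$. Lemma 1 completes the proof. ∎

**Proof of Theorem 1.** Let $\rho=\delta/7$ and $X_t=\max_n\|x_{n,t}-\bar x_t\|$. Eq. (2) gives $X_{t+1}\le X_t/2+2\rho$, so $X_t\le4\rho$. It follows that

$$
\|x_{n,t+1}-x_{n,t}\|\le\tfrac32X_t+\rho\le\delta,
$$

and Lemma 4 applies on every device.

By induction, $\bar y_t=\bar g_t$. Put $Y_t=\max_n\mathbb E\|y_{n,t}-\bar g_t\|$. Since $\mathcal E\le2$, we have $Y_0\lesssim1$. For $t\ge1$, Eq. (2) and Lemmas 1 and 4 give

$$
Y_t\le\tfrac12Y_{t-1}+2\max_n\mathbb E\|g_{n,t}-g_{n,t-1}\|\le\tfrac12Y_{t-1}+C(\delta+\mathcal E).
$$

Also, $\mathbb E\|\bar g_t-\nabla F(\bar x_t)\|\lesssim\delta+\mathcal E$. Hence

$$
\mathbb E\|y_{n,t}-\nabla F(\bar x_t)\|\lesssim2^{-t}+\delta+\mathcal E. \tag{4}
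$$

Any vectors $v,y$ satisfy $\langle v,y/\|y\|\rangle\ge\|v\|-2\|y-v\|$. Smoothness of $F$ therefore gives

$$
F(\bar x_{t+1})\le F(\bar x_t)-\rho\|\nabla F(\bar x_t)\|+\frac{2\rho}N\sum_n\|y_{n,t}-\nabla F(\bar x_t)\|+C\rho^2 .
$$

Take expectations, sum over $t$ and use Eq. (4) to obtain the stated rate.

An iteration with parameter $b_j$ makes at most $12b_j+1$ calls. There are at most $2T/2^j$ such iterations, which gives the count of calls. ∎

**Proof of Corollary 1.** All three schedules are nondecreasing and satisfy $2^m\delta\le1$, $T\ge2^m$ and $b_m^{-1-\min\{\kappa,1\}}=O(\delta)$.

If $\kappa<1$, then $\beta\kappa<1<\beta$ and $B^\kappa/2\le2^m\le B^\kappa$. Thus

$$
\sum_{j<m}2^jb_j^{-\kappa}\le\sum_{j<m}2^{-(1-\beta\kappa)(m-j)}=O(1),
$$

$$
\sum_{j\le m}2^{-j}b_j\le2+2^{-m}B\sum_{j\le m}2^{-(\beta-1)(m-j)}=O(B^{1-\kappa}).
$$

If $\kappa>1$, then $\beta<1<\beta\kappa$, and both sums are $O(1)$. If $\kappa=1$, they are at most $1$ and $(m+1)^2$, respectively. So $\mathcal E=O(\delta)$ in every case, and the call counts follow from $2+\frac{1-\kappa}{1+\kappa}=\frac{3+\kappa}{1+\kappa}$.

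The randomized variant outputs $x_{1,t}$ for a uniform $t<T$, which is within $\delta$ of $\bar x_t$. The deterministic variant outputs the $x_{1,t}$ that minimizes $\|y_{1,t}\|+2^{-t}$. For that variant Eq. (4) holds without expectations. The minimum is therefore $O(\delta)$, and so is the gradient norm at the output. ∎

### A.3 Proof of Theorem 2

Symbols defined in this subsection are local to it, and $C$ denotes absolute constants. We first construct a hard sum of bounded components, and then place it inside one inner loss.

Fix integers $M\ge2$ and $S\ge1$. Let $\mu=\sqrt M$ in the randomized case and $\mu=\lfloor M/2\rfloor$ in the deterministic case. Given vectors $\xi_{ij}\in\mathbb R^{d'}$, for $1\le i\le M$ and $1\le j\le S$, set $v_j=\mu^{-1}\sum_i\xi_{ij}$. Call the family *admissible* if $\|\xi_{ij}\|\le2$ and $\frac34\le\|v_j\|^2\le4$ for all $i,j$.

Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $x=(x_1,\dots,x_S)\in(\mathbb R^{d'})^S$, define $y_0=1$ and

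$$
w_j=\sqrt{1+\|x_j\|^2},\qquad q_j=x_j/w_j,\qquad y_j=\langle v_j,q_j\rangle,
$$

$$
\Sigma_j=\sum_{l\ge j}\sigma(8y_l)^2,\qquad\omega_j=\sigma(4y_{j-1})\big(1-\sigma(4\Sigma_j)\big).
$$

The hard functions are

$$
H=\sum_{j=1}^S\Big[\frac{w_j}8-\sigma(4y_{j-1})(2+y_j)\Big],\qquad r_i=-\sum_{j=1}^S\omega_j\langle\xi_{ij},q_j\rangle,\qquad G=H+\sum_{j=1}^S\omega_jy_j .
$$

They satisfy $H=G+\mu^{-1}\sum_ir_i$.

**Lemma 5.** *For an admissible family:*

*(a) Each $r_i$ and its derivatives up to order four are bounded by $C$.*

*(b) For $\Phi\in\{G,H\}$, we have $\|\nabla\Phi\|\le C\sqrt S$, $\|\nabla^2\Phi\|\le C$ and $\Phi(0)-\inf\Phi\le4S$.*

*(c) If $y_S<1/2$, then $\|\nabla H(x)\|\ge1/96$.*

*Proof.* (a) The support of $\omega_j$ lies in $\{y_{j-1}\ge\frac14,\ \Sigma_j\le\frac12\}$. These sets are disjoint, because $y_{l-1}\ge\frac14$ with $l>j$ forces $\Sigma_j\ge1$. It is therefore enough to bound one summand.

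The map $x_j\mapsto q_j$ and its first four derivatives are bounded independently of $d'$. The derivatives of $\Sigma_j$ of orders two to four are sums of bounded forms on orthogonal blocks, so they are bounded by Cauchy–Schwarz. Finally, $\|\nabla\Sigma_j\|^2\le C\Sigma_j\le C$ on the support of $\omega_j$. The chain and product rules give (a).

(b) Each block of $\nabla H$ is bounded, and $\nabla^2H$ is block tridiagonal with bounded blocks. The argument for (a) also bounds the derivatives of $G-H$. For the gaps, use $G(0)=H(0)=S/8-2$, $H\ge S/8-4S$ and $|G-H|\le2$.

(c) Let $j$ be the first index with $y_j<1/2$, and drop it from the notation. Since $\sigma(4y_{j-1})=1$, $\sigma'\ge0$ and all $y_l\ge-2$,

$$
\nabla_{x_j}H=\frac q8-\frac cw(v-yq)\quad\text{for some }c\ge1 .
$$

Using $\|q\|^2=1-w^{-2}$ and $y^2\le\|v\|^2\|q\|^2$, we obtain

$$
\langle v-yq,v-q\rangle=\|v\|^2-y^2-\frac y{w^2}\ge\frac{\|v\|^2-y}{w^2}\ge\frac1{4w^2}.
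$$

Thus

$$
\langle\nabla_{x_j}H,q-v\rangle\ge\frac18\Big(\frac12-\frac1{w^2}\Big)+\frac1{4w^3}\ge\frac1{32},
$$

as one checks separately for $w\le2$ and $w\ge2$. Since $\|q-v\|\le3$, (c) follows. ∎

A *query* $(i,x)$ returns the values and all derivatives of $G$ and $r_i$ at $x$.

**Lemma 6.** *Let $d'$ be large enough in terms of $M$ and $S$. For every algorithm making fewer than $MS/512$ queries, there is an admissible family for which its output satisfies $\|\nabla H\|\ge1/96$ with probability at least $1/2$.*

*Proof.* Consider the open set $O_j=\{x:y_l<1/8\text{ for all }l\ge j\}$. On it, the terms with index at least $j$ vanish from every $\Sigma_l$. Moreover, $\omega_j=\sigma(4y_{j-1})$ and $\omega_l=0$ for $l>j$. Hence, on $O_j$,

$$
\begin{aligned}
G&=\sum_l\frac{w_l}8-\sum_{l<j}\big[\sigma(4y_{l-1})(2+y_l)-\omega_ly_l\big]-2\sigma(4y_{j-1}),\\
r_i&=-\sum_{l\le j}\omega_l\langle\xi_{il},q_l\rangle .
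\end{aligned} \tag{5}
$$

With the vanishing terms deleted, these formulas involve only $\xi_{ij}$ and the vectors $\xi_{i'l}$ with $l<j$.

Let $m=\lceil M/512\rceil$. Pad the run so that the output is query number $mS$, and divide it into $S$ stages of $m$ queries. Simulate the algorithm by answering stage $j$ with Eq. (5). Suppose every query of stage $j$ lies in $O_j$, for every $j$. Then the simulated and true runs coincide by induction, and Lemma 5(c) applies to the output. It remains to arrange this event.

*Deterministic case.* During stage $j$, set $\xi_{ij}=0$ for each queried $i$. When the stage ends, choose a unit vector $v_j$ orthogonal to the $j$-th blocks of all queries so far. This is possible if $d'>mS$. At least $M-m\ge\mu$ indices were not queried in this stage. Set $\xi_{ij}=v_j$ for $\mu$ of them, and $\xi_{ij}=0$ for the rest. The family is admissible, and every query of stage $j$ has $y_l=0$ for all $l\ge j$.

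*Randomized case.* Draw the $\xi_{ij}$ independently from $\mathcal N(0,I/d')$. Reveal $\xi_{ij}$ when $i$ is queried in stage $j$, and reveal the remaining $\xi_{ij}$ when that stage ends. Conditionally on the algorithm's seed and the revealed vectors, the unrevealed vectors keep their original independent laws.

Fix a query of stage $j$ and an index $l\ge j$. The contribution to $y_l$ of the vectors still unrevealed when the query is chosen is conditionally Gaussian, with mean zero and variance at most $1/d'$. For large $d'$, a union bound and the law of large numbers show that both of the following hold with probability at least $1/2$:

- all these contributions, at most $mS^2$ in number, are smaller than $1/16$;
- for every $j$, the Gram matrix of $\xi_{1j},\dots,\xi_{Mj}$ has its spectrum in $[3/4,2]$.

On this event the family is admissible. Revealed vectors contribute only when $l=j$, and their contribution is at most $\sqrt{2(m-1)/M}<1/16$. So every query of stage $j$ lies in $O_j$. By Fubini's theorem, for some fixed admissible family the event has probability at least $1/2$ over the seed. ∎

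**Proof of Theorem 2.** The starting point is $0$, and $\eta>0$ is a sufficiently small absolute constant.

*The case $\kappa\ge1$.* Take $M=2$, $a=200\epsilon/\eta$ and $S=\lfloor1/(4\eta a^2)\rfloor$. Give every device $\phi_n=0$ and $h_n(x)=\eta a^2H(x/a)$. By Lemma 5(b), the assumptions hold with $L=1$. Two queries simulate one call. By Lemma 6, fewer than $S/512$ calls leave $\mathbb E\|\nabla F\|\ge\eta a/192>\epsilon$. Since $S=\Omega(\epsilon^{-2})$, this case is proved. Assume $\kappa<1$ from now on.

*Step 1: parameters.* For a small absolute constant $c_1\le1/4$, chosen after $\eta$, let

$$
M=\big\lfloor(c_1/\epsilon)^{1/(1+\kappa)}\big\rfloor,\quad a=\frac1M,\quad\ell=\Big\lfloor\frac K{2M}\Big\rfloor,\quad\gamma=\eta a^{1+\nu}\frac{\mu\ell}K,\quad S=\Big\lfloor\frac1{\gamma a}\Big\rfloor .
$$

For small $\epsilon_0$ we have $M\ge2$, and the hypothesis on $K$ gives $K\ge2M$. Hence $a/4\le\ell/K\le a/2$. For either choice of $\mu$, it follows that

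$$
\eta a^{1+\kappa}/12\le\gamma\le\eta a^{1+\kappa}. \tag{6}
$$

*Step 2: slabs.* Let $\chi(v)=\sigma(v+1)-\sigma(v)$. It is supported in $[0,2]$ and satisfies $\sum_{k\in\mathbb Z}\chi(v+k)=1$. For $1\le i\le M$, define

$$
B_i(s)=\sum_{k'\in\mathbb Z}\chi\Big(\frac{2Ks+k'K}\ell-2(i-1)\Big).
$$

Since $2\ell M\le K$, the supports of all these bumps have disjoint interiors. The $p$-th derivative of $B_i$ is bounded by $Ca^{-p}$ for $p\le4$. As $k+k'K$ runs through $\mathbb Z$ exactly once for $0\le k<K$ and $k'\in\mathbb Z$, we also have

$$
\frac1K\sum_{k=0}^{K-1}B_i\Big(s+\frac k{2K}\Big)=\frac\ell K\quad\text{for every }s. \tag{7}
$$

The model parameter is $u=(x,s,z)$, with $s,z\in\mathbb R$. Fix a smooth, compactly supported $\zeta$ with $\zeta(v)=v$ on $[-1,1]$, and put

$$
\psi(u)=\eta a^{3+\nu}\,\zeta(z/a)\sum_{i=1}^MB_i(s)\,r_i(x/a).
$$

By Lemma 5(a),

$$
\|\nabla^p\psi\|\le C\eta a^{3+\nu-p}\qquad(0\le p\le4). \tag{8}
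$$

In particular,

$$
\|\nabla^3\psi(u)-\nabla^3\psi(u')\|\le C\eta a^\nu\min\{1,\|u-u'\|/a\}\le C\eta\|u-u'\|^\nu .
$$

*Step 3: two tasks.* Give each of the following tasks to $\lfloor N/2\rfloor$ devices:

$$
\begin{aligned}
\phi_A&=\nabla(s/2+\psi), & h_A&=z/4,\\
\phi_B&=0, & h_B&=\tfrac14\big[\sqrt{1+z^2}-z+\gamma aG(x/a)\big].
\end{aligned}
$$

If $N$ is odd, the last device gets zero functions. Let $u_k$ be the inner trajectory of task $A$ from $u$, and let $z_K$ be the last coordinate of $u_K$. Then $F=c_N\Xi$, where $c_N=\lfloor N/2\rfloor/(4N)\in[\frac1{12},\frac18]$ and

$$
\Xi(u)=z_K-z+\sqrt{1+z^2}+\gamma aG(x/a).
$$

We have $\gamma/a\le\eta$ and $\gamma\sqrt S\le\sqrt\eta$. Together with Lemma 5(b) and Eq. (8), this gives all the derivative bounds in Assumptions 2 and 3 with $L=1$. Since $|z_K-z|\le C\eta$, we also have $F(0)-\inf F\le(4+C\eta)/8\le1$.

At any $s$, at most one $B_i$ has a nonzero value or derivative. Every oracle call is therefore simulated by one query $(i,x/a)$.

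*Step 4: the gradient of $F$.* Let $e_s,e_z$ be the coordinate vectors of $s,z$, and put $\tilde u_k=u+\frac k{2K}e_s$. Eq. (8) gives $\|u_k-\tilde u_k\|\le C\eta a^{2+\nu}$.

The Jacobian $\Lambda$ of $u\mapsto u_K$ is the ordered product of the matrices $I+\frac1K\nabla^2\psi(u_k)$. In its expansion, the terms of degree at least two total at most $C(\eta a^{1+\nu})^2$. Replacing $u_k$ by $\tilde u_k$ in the linear term costs at most $C\eta a^\nu\cdot\eta a^{2+\nu}$. Hence

$$
\Big\|\Lambda-I-\frac1K\sum_{k<K}\nabla^2\psi(\tilde u_k)\Big\|\le C\eta^2a^{2+2\nu}\le\frac\gamma{192},\qquad\|\Lambda-I\|\le C\eta a, \tag{9}
$$

where we used Eq. (6) and the smallness of $\eta$. Note that $\nabla(z_K-z)=(\Lambda-I)^\top e_z$.

If $|z|\ge a$, then $|\partial_z\Xi|\ge a/\sqrt2-C\eta a\ge\gamma/192$.

If $|z|<a$, then $\zeta'(z/a)=1$, and Eq. (7) gives

$$
\frac1K\sum_{k<K}\nabla_x\partial_z\psi(\tilde u_k)=\eta a^{1+\nu}\frac\ell K\sum_i\nabla r_i(x/a)=\frac\gamma\mu\sum_i\nabla r_i(x/a).
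$$

Since $H=G+\mu^{-1}\sum_ir_i$, Eq. (9) yields $\|\nabla_x\Xi-\gamma\nabla H(x/a)\|\le\gamma/192$.

In both cases, $\|\nabla H(x/a)\|\ge1/96$ implies $\|\nabla\Xi(u)\|\ge\gamma/192$.

*Step 5: counting.* Suppose an algorithm makes fewer than $MS/512$ calls and outputs $\hat u=(\hat x,\hat s,\hat z)$. Apply Lemma 6 to its simulation, with output $\hat x/a$. Using Eq. (6) and $a^{1+\kappa}\ge\epsilon/c_1$, we obtain an instance on which

$$
\mathbb E\|\nabla F(\hat u)\|\ge\frac12\cdot\frac1{12}\cdot\frac\gamma{192}\ge\frac{\eta\epsilon}{55296\,c_1}>\epsilon,
$$

provided $c_1$ is small enough. Finally,

$$
\frac{MS}{512}\ge\frac1{1024\,\gamma a^2}\ge\frac{M^{3+\kappa}}{1024}=\Omega\big(\epsilon^{-(3+\kappa)/(1+\kappa)}\big).
$$

This completes the proof. ∎
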